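# HOW FAR CAN ACCURACY OF ESTIMATION BE IMPROVED ON A CONVEX SYMMETRIC CLASS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random normalizing factor reports an accuracy better than the minimax one when the data support a hypothesis. Consider white Gaussian noise of level $\varepsilon$, the $L_2$-loss and a fixed significance level. On the usual smoothness classes, the best accuracy that can be reported is the larger of two rates: the rate $r$ of estimation under the hypothesis, and the rate $d$ of signal detection on the whole class. We show that this rule fails on general compact convex symmetric classes. For $\varepsilon\le d\le r$, with $r$ taken at noise level $2\varepsilon$, an accuracy of order $r+\varepsilon^{-1/4}d^{3/4}r^{1/2}$ can always be reported. When the second term is much larger than the first, there are classes on which nothing better is possible. For power rates $d=O(\varepsilon^a)$ and $r=O(\varepsilon^b)$ with $2/3<a<1$ and $0<b\le a$, the accuracy $\varepsilon^b$ is attainable on every such class if and only if $b\le 2-1/a$. Above this threshold we find the exact worst-case exponent.

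## 1. Introduction

We observe
$$dX(t)=f(t)\,dt+\varepsilon\,dw(t),\qquad t\in[0,1],$$
where $w$ is a Wiener process and $f$ belongs to a known set $\Sigma\subset L_2[0,1]$. Throughout, $\Sigma$ is **compact, convex and symmetric** ($\Sigma=-\Sigma$). We write $\|\cdot\|$ for the $L_2$-norm and identify $L_2$ with $\ell_2$ when convenient. Randomized procedures are allowed. The numbers $q>0$ and $\alpha\in(0,1)$ are fixed. The minimax accuracy on a set $\Theta$ is
$$\varphi_\varepsilon(\Theta)=\inf_{\tilde f}\sup_{f\in\Theta}\big(\mathbf E_f\|\tilde f-f\|^q\big)^{1/q}.$$

### 1.1. Random normalizing factors

Suppose that $f$ is suspected to lie in a subset $\Sigma_0\subset\Sigma$. Lepski (1997, 1999) proposed to accompany an estimator $f^*$ by a *random normalizing factor* (r.n.f.) $\varrho$ with two values, $\varphi_\varepsilon(\Sigma)$ and a smaller number $a_\varepsilon$. On $\Sigma_0$ the smaller value must be reported with probability at least $1-\alpha$. The risk $\sup_{f\in\Sigma}\mathbf E_f(\|f^*-f\|/\varrho)^q$ must stay bounded. The r.n.f. is optimal if $a_\varepsilon$ cannot be reduced in order.

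**Definition 1.** *The improved accuracy is*
$$\psi_\varepsilon(\Sigma,\Sigma_0)=\inf_{f^*,\,\mathcal A}\ \sup_{f\in\Sigma}\big(\mathbf E_f\|f^*-f\|^q1_{\mathcal A}\big)^{1/q},$$
*where the infimum is over estimators $f^*$ and events $\mathcal A$ such that $\mathbf P_f(\mathcal A)\ge1-\alpha$ for all $f\in\Sigma_0$.*

**Remark 1.** The second value of an optimal r.n.f. has the order of $\psi_\varepsilon$. Indeed, taking $\mathcal A=\{\varrho=a_\varepsilon\}$ shows that the risk is at least $(\psi_\varepsilon/a_\varepsilon)^q$. Conversely, one may use a nearly optimal $f^*$ on $\mathcal A$ and a nearly minimax estimator outside $\mathcal A$.

**Definition 2.** *The detection radius $d_\varepsilon(\Sigma)$ is the infimum of those $\rho$ for which $f=0$ can be tested against $\{f\in\Sigma:\|f\|\ge\rho\}$ with sum of error probabilities at most $1/3$.*

The radius $d_\varepsilon$ is nondecreasing in $\varepsilon$. Dividing the observation by $\lambda\ge 1$ shows that $d_{\lambda\varepsilon}\le\lambda d_\varepsilon$. Since $\Sigma-f_0\subset2\Sigma$, every simple hypothesis $f=f_0\in\Sigma$ can be tested at any distance above $2d_\varepsilon(\Sigma)$.

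### 1.2. The question

For a Hölder class and a fixed level, both theorems of Lepski (1997) say that
$$\psi_\varepsilon(\Sigma,\Sigma_0)\asymp\max\{\varphi_\varepsilon(\Sigma_0),\,d_\varepsilon(\Sigma)\}.\tag{1.1}$$
The same two rates govern the later work on random rates and adaptive confidence balls: see Hoffmann and Lepski (2002), Juditsky and Lambert-Lacroix (2003), Baraud (2004), Cai and Low (2006), Robins and van der Vaart (2006), and Bull and Nickl (2013). Formula (1.1) does not mention smoothness, and it has a plausible explanation. One estimates $f$ under the hypothesis and then tests the estimate as a simple hypothesis.

*Is (1.1) true for every convex symmetric class? If not, how large can $\psi_\varepsilon$ be?*

Let $d$ and $r$ be bounds for $d_\varepsilon(\Sigma)$ and $\varphi_{2\varepsilon}(\Sigma_0)$, with $\varepsilon\le d\le r$. This is the range in which (1.1) promises the full improvement, down to the order $r$. Theorem 1 shows that
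$$\psi_\varepsilon\le C\big(r+\varepsilon^{-1/4}d^{3/4}r^{1/2}\big),$$
and that the second term cannot be reduced where it dominates. For example, if both rates are $\varepsilon T$ with $T$ large, the worst case is of order $\varepsilon T^{5/4}$. Theorem 2 treats one fixed class with power rates $\varepsilon^a$ and $\varepsilon^b$, where $2/3<a<1$ and $b\le a$. Here the class is constrained at all noise levels at once, and the sharp exponent is different.

The explanation of (1.1) breaks down because the estimate is not exactly $f$, so the test must tolerate a small signal. Tolerance is known to be expensive for non-smooth norms such as $\ell_1$; see Canonne, Jain, Kamath and Li (2022) and Kania, Manole, Wasserman and Balakrishnan (2025). Here the norm is Hilbertian, and the cost comes from the class alone.

## 2. Relations to hypothesis testing and to confidence sets

We use two standard reductions, in the spirit of Robins and van der Vaart (2006). Their proofs are in the Appendix. Put $L=(2/\alpha)^{1/q}$.

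**Proposition 1.** *Suppose that an event $\mathcal A$ satisfies*
$$\mathbf P_f(\mathcal A)\ge1-\alpha/2\ \text{ if }\|f\|\le Lr,\qquad \|f\|^q\,\mathbf P_f(\mathcal A)\le\rho^q\ \text{ if }f\in\Sigma.\tag{2.1}$$
*Then $\psi_\varepsilon(\Sigma,\Sigma_0)\le2\rho$ for every $\Sigma_0\subset\Sigma$ with $\varphi_{2\varepsilon}(\Sigma_0)\le r$.*

**Proposition 2.** *Let $\pi_0$ on $\Sigma_0$ and $\pi_1$ on $\Sigma$ be priors whose supports are at distance at least $\rho$. Suppose that the two resulting laws of $X$ are within $(1-\alpha)/2$ in total variation. Then*
$$\psi_\varepsilon(\Sigma,\Sigma_0)\ge\frac\rho2\Big(\frac{1-\alpha}4\Big)^{1/q}.$$
*Moreover, let $\gamma<(1-\alpha)/4$. No confidence set with coverage $1-\gamma$ on $\Sigma$ has diameter less than $\rho$ with probability at least $1-\alpha$ throughout $\Sigma_0$.*

By Markov's inequality, an r.n.f. with risk at most $M$ gives a confidence ball with radius $(M/\gamma)^{1/q}\varrho$ and coverage $1-\gamma$. Both our upper and our lower bounds therefore apply to honest confidence sets as well.

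## 3. Examples

### 3.1. Classes close to a subspace

Suppose that every $f\in\Sigma$ is within $w_k$ of a fixed $k$-dimensional subspace. The $\chi^2$-statistic on this subspace estimates the squared norm of the projection of $f$, and
$$\psi_\varepsilon\le C\big(\varphi_{2\varepsilon}(\Sigma_0)+\varepsilon k^{1/4}+w_k\big).$$
This is essentially the construction of Robins and van der Vaart (2006), the closest general result known to us. It gives the upper bound in (1.1) whenever $d_\varepsilon\asymp\inf_k(\varepsilon k^{1/4}+w_k)$. That is the case for the Hölder class of order $\beta$, where $d_\varepsilon\asymp\varepsilon^{4\beta/(4\beta+1)}$.

### 3.2. Classes with a marker

A signal can also be detected through a small part of it. We describe the mechanism informally; Lemma 3 makes it precise.

Let $\Sigma$ be a polytope whose vertices are pairs (marker, body). The body is long but spread over so many coordinates that it is invisible. The marker is short but visible. If the markers are chosen at random, a convex combination cannot cancel the markers without shortening the bodies. This is the phenomenon behind the width estimates of Kashin (1977) and Garnaev and Gluskin (1984), and it makes detection easy.

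Now add vertices which have a random marker and no body, and let them form $\Sigma_0$. They are short, so estimation on $\Sigma_0$ is easy. But in noise both families of markers look like one and the same Gaussian vector, by the soft covering effect of Wyner (1975). The data therefore cannot show whether a body is present.

## 4. Convex symmetric classes

### 4.1. A given noise level

In this subsection $C$, $C_0$ and $c$ are positive constants depending only on $\alpha$ and $q$.

**Theorem 1.** *Let $\varepsilon\le d\le r$ and put $\rho=\varepsilon^{-1/4}d^{3/4}r^{1/2}$.*

*(i) If $\Sigma$ is compact, convex and symmetric, $\Sigma_0\subset\Sigma$, $d_\varepsilon(\Sigma)\le d$ and $\varphi_{2\varepsilon}(\Sigma_0)\le r$, then*
$$\psi_\varepsilon(\Sigma,\Sigma_0)\le C(r+\rho).$$

*(ii) If $d\ge C_0\varepsilon$ and $\rho\ge r$, there are a symmetric convex polytope $\Sigma$ and a finite set $\Sigma_0\subset\Sigma$ such that*
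$$d_\varepsilon(\Sigma)\le Cd,\qquad\varphi_{2\varepsilon}(\Sigma_0)\le Cr,\qquad c\rho\le\psi_\varepsilon(\Sigma,\Sigma_0)\le\varphi_\varepsilon(\Sigma)\le C\rho.$$

**Remark 2.** We have $\rho\le r$ exactly when $r\ge\varepsilon^{-1/2}d^{3/2}$. Above this threshold the order $r$ is always attainable. Far below it, part (ii) gives a class on which accuracy cannot be improved in order at all, although both detection and estimation under the hypothesis are much easier than estimation on $\Sigma$.

### 4.2. Power rates

Define
$$\nu=\nu(a,b)=\frac{2a-1+2b(1-a)}{2-a}.$$
Note that $\nu<b$ if and only if $b>2-1/a$.

**Theorem 2.** *Let $2/3<a<1$ and $0<b\le a$. Consider compact convex symmetric classes $\Sigma$ and sets $\Sigma_0\subset\Sigma$, not depending on $\varepsilon$, such that*
$$d_\varepsilon(\Sigma)=O(\varepsilon^a),\qquad\varphi_\varepsilon(\Sigma_0)=O(\varepsilon^b),\qquad\varepsilon\to0.\tag{4.1}$$

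*(i) Every such pair satisfies $\psi_\varepsilon(\Sigma,\Sigma_0)=O(\varepsilon^{\min(b,\nu)})$.*

*(ii) If $b>2-1/a$, there is such a pair with $0\in\Sigma_0$ and $\psi_\varepsilon(\Sigma,\Sigma_0)\asymp\varepsilon^\nu$ as $\varepsilon\to0$.*

**Remark 3.** For a Lipschitz class and the hypothesis of smoothness two, $a=b=4/5$, and Lepski (1997) obtains $\psi_\varepsilon\asymp\varepsilon^{4/5}$. Among all pairs satisfying (4.1) with these exponents, the worst rate is $\varepsilon^{23/30}$.

**Remark 4.** If $r<d$, Theorem 1(i) applies with $r$ replaced by $d$, but we do not claim that the result is then sharp. We also do not determine the sharp exponent for $a\le2/3$, or the dependence on a level $\alpha$ tending to zero.

## 5. Proofs of Theorems 1 and 2

In $\mathbf R^n$ we write $|\cdot|$ for the Euclidean norm. The letter $Z$ denotes a standard Gaussian vector, independent of the vector to which it is added. The total variation and the $1$-Wasserstein distance between the laws of $U$ and $V$ are $\mathrm{TV}(U,V)$ and $W(U,V)$. Neither increases when the same independent vector is added to $U$ and $V$. Also $\mathrm{TV}(U+sZ,V+sZ)\le W(U,V)/s$.

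Put $\eta=10^{-8}$. We call $(r,\rho,m,\sigma)$ *admissible* if $m$ is a positive integer and
$$r\ge1,\quad \frac r\eta\le\rho\le r^2,\quad m\le\rho^2,\quad\sigma^2\ge\max\Big\{\frac1m,\ \frac r{m^2},\ \frac{r^{3/4}+r^2/\rho}{m^{3/2}}\Big\}.\tag{5.1}$$

The first lemma is the main step. If long signals can imitate short ones, then convexity produces fairly long signals which imitate zero.

**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. Let $K\subset\mathbf R^n$ be compact, convex and symmetric, and let $(r,\rho,m,\sigma)$ be admissible. Let $x\in K$ and $x'\in\mathbf R^n$ be random vectors with*
$$\rho\le|x|\le2\rho,\qquad|x'|\le r,\qquad W(x+Z,x'+Z)\le\eta.\tag{5.2}$$
*Then there is a random vector $v\in K$ with $|v|\ge c_0\rho/\sqrt m$ and $\mathrm{TV}(v+\sigma Z,\sigma Z)\le1/2$.*

**Lemma 2.** *Let $\varepsilon=1$, let $(r,\rho,m,\sigma)$ be admissible, and let $d_\sigma(\Sigma)<c_0\rho/\sqrt m$. Then some event satisfies (2.1) with $C\rho$ in place of $\rho$, where $C=C(\alpha,q)$.*

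**Lemma 3.** *There are constants $r_0$ and $C$, depending only on $\alpha$, with the following property. Let $r_0\le r\le\rho$. Let $k_1,\dots,k_J$ be integers in $[\rho^2,\rho^4]$ with $k_{l+1}\ge2k_l$, and let $r_1,\dots,r_J>0$ satisfy $\sum r_l^2\le r^2$. Then, in dimension at most $C\rho^4$, there are a symmetric convex polytope $K$ and finite sets $K_0,K_1\subset K$ such that:*

*(a) $|\theta|\le C\rho$ on $K$, $|\theta|\le Cr$ on $K_0$, $\ln\#K_0\le Cr^2$, and $\mathrm{dist}(K_0,K_1)\ge\rho/2$;*

*(b) if $x_i$ is uniform on $K_i$, then $\mathrm{TV}(x_0+Z,x_1+Z)\le(1-\alpha)/2$;*

*(c) for each $l$ there is an orthogonal projection $\Pi_l$ of rank at most $2k_l$ with*
$$|\theta|\le C\Big(\frac\rho{r_l}|\Pi_l\theta|+\frac{\rho^2}{\sqrt{k_l}}\Big),\qquad\theta\in K.$$

We also use the $\chi^2$-test in the following form. Let $Y=\theta+\sigma Z$, let $\Pi$ be an orthogonal projection of rank $k\ge1$, and let $t\ge1$. Reject when $|\Pi Y|^2>\sigma^2(k+t\sqrt k)$. By Chebyshev's inequality, the type I error is at most $2/t^2$, and the type II error is at most $10/t$ whenever
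$$|\Pi\theta|^2\ge2t\sigma^2\sqrt k.\tag{5.3}$$

### 5.1. Proof of Theorem 1

By scaling we take $\varepsilon=1$.

**I (Upper bound).** Put $\rho_*=\max(r,d^{3/4}r^{1/2})\le r^{5/4}$ and $m=\lceil r/\sqrt d\,\rceil$. Let $A\ge1/\eta$ be a large absolute constant. We may assume $r\ge A^{4/3}$, since raising $r$ to this value only changes the constant in the conclusion. Then $A\rho_*\le r^2$.

We have $m\ge\sqrt r$ and $m^{3/2}\rho_*\ge r^2$. Hence $(r,A\rho_*,m,2)$ is admissible. Since $m\le2r/\sqrt d$, for large $A$
$$c_0A\rho_*/\sqrt m\ge c_0Ad/\sqrt2>2d\ge d_2(\Sigma).$$
Lemma 2 and Proposition 1 give (i).

**II (Lower bound).** Apply Lemma 3 with $J=1$, $r_1=r$ and $k_1=\lceil dr^2\rceil$. This is allowed because $\rho^2=d^{3/2}r$ and $\rho^4=d^3r^2$. Take $\Sigma=K$ and $\Sigma_0=K_0$. By (c) and the $\chi^2$-test with $t=100$,
$$d_1(\Sigma)\le C\big(\rho k_1^{1/4}/r+\rho^2k_1^{-1/2}\big)\le Cd.$$
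By (a), the zero estimator gives $\varphi_2(\Sigma_0)\le Cr$ and $\varphi_1(\Sigma)\le C\rho$. Taking $\mathcal A$ to be the sure event gives $\psi_1\le\varphi_1(\Sigma)$. Finally, (a), (b) and Proposition 2 give $\psi_1\ge c\rho$. ∎

### 5.2. Proof of Theorem 2

Constants may now depend also on $a$, $b$ and the constants in (4.1).

**I (Upper bound).** Divide the observation by $\varepsilon$. Put $d=H\varepsilon^{a-1}$ and $r=H\varepsilon^{b-1}$ with a large constant $H$. For small $\varepsilon$ the rescaled sets satisfy $\varphi_2(\Sigma_0)\le r$ and $d_\sigma(\Sigma)\le d\sigma^a$ for all $\sigma\le2$. Define
$$\rho_*=\max\big\{r,\ (d\,r^{2-2a})^{1/(2-a)}\big\},\qquad m=\lceil r^4/\rho_*^2\rceil,\qquad\sigma^2=2/m.$$
Since $d\le r$ and $a>2/3$,
$$\rho_*\le r^{(3-2a)/(2-a)}\le r^{5/4}.\tag{5.4}$$
Thus $r^{3/2}\le m\le2r^2$ and $r^{3/4}+r^2/\rho_*\le2\sqrt m$. For any fixed $A\ge1/\eta$ and small $\varepsilon$, the quadruple $(r,A\rho_*,m,\sigma)$ is therefore admissible. Moreover,
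$$d_\sigma(\Sigma)\sqrt m\le Cd\,m^{(1-a)/2}\le Cd\,(r^2/\rho_*)^{1-a}\le C\rho_*.$$
For large $A$, Lemma 2 and Proposition 1 apply. In the original scale they give $\psi_\varepsilon\le C\varepsilon\rho_*\le C\varepsilon^{\min(b,\nu)}$.

**II (Lower bound).** Now $0<\nu<b$. Choose $a'\in(2/3,a)$ and put $\kappa=\frac34-\frac1{2a'}>0$.

**1. The class.** Let $\varepsilon_j=2^{-j}$. For each large $j$ take $r=\varepsilon_j^{b-1}$ and $\rho=\varepsilon_j^{\nu-1}$. As in (5.4), $r\le\rho\le r^{5/4}$. Let $k_l$ run over the powers of two in $[\rho^2,r^4]$. Put $r_l=c\,r(k_l/r^4)^\kappa$, with $c=c(\kappa)$ so small that $\sum r_l^2\le r^2$. Lemma 3 gives sets $K^j,K_0^j,K_1^j$. Place them in mutually orthogonal subspaces of $L_2$ and define
$$\Sigma=\prod_j\varepsilon_jK^j,\qquad\Sigma_0=\prod_j\varepsilon_j\big(K_0^j\cup\{0\}\big).$$
The class $\Sigma$ is convex and symmetric. It is compact because $\sum\varepsilon_j^{2\nu}<\infty$.

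**2. Estimation on $\Sigma_0$.** The blocks with $\varepsilon_j<\varepsilon$ have total norm at most $C\varepsilon^b$, and we estimate them by zero. The other blocks range over a set of $M$ points, with $\ln M\le C\varepsilon^{2b-2}$. The error of least squares on this set is at most $2\varepsilon$ times the largest modulus of $M$ standard Gaussian variables. Hence $\varphi_\varepsilon(\Sigma_0)\le C\varepsilon^b$.

**3. Detection in one block.** Consider $K^j$ at noise level $\sigma=s\rho/r^2$, and put $\Delta=\rho^2/r^2$. We claim that for a suitable projection $\Pi$ and all $t\ge1$, every $\theta\in K^j$ violating (5.3) satisfies
$$|\theta|\le C\sqrt t\,\Delta\min(s,s^{a'}).\tag{5.5}$$

- If $s\le1$, take the identity. Then $|\theta|\le C\sqrt t\,\sigma\rho=C\sqrt t\,\Delta s$.
- If $s>1$ and $r^4s^{-2a'}\ge\rho^2$, take $\Pi_l$ with $k_l$ within a factor two of $r^4s^{-2a'}$. By the choice of $\kappa$, both $\rho\sigma k_l^{1/4}/r_l$ and $\rho^2/\sqrt{k_l}$ are of order $\Delta s^{a'}$. Lemma 3(c) gives (5.5).
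- In the remaining case $\Delta s^{a'}>\rho$. Then (5.5) holds on all of $K^j$, and no test is needed.

**4. Detection on $\Sigma$.** In block $j$ we have $\sigma=\varepsilon/\varepsilon_j$, so that $s=s_j=\varepsilon\,\varepsilon_j^{-(\nu+2-2b)}$. This is an increasing geometric sequence. The definition of $\nu$ is equivalent to $1+2\nu-2b=a(\nu+2-2b)$, which means that $\varepsilon_j\Delta=\varepsilon^as_j^{-a}$.

Let $j_0$ minimize $|\ln s_j|$. Run the tests of step 3 with $t_j=100(1+|j-j_0|)$, and reject if any of them rejects. The type I error is below $0.01$. If some tested block satisfies (5.3), the type II error is at most $0.1$. Otherwise (5.5) gives
$$\|f\|^2\le C\varepsilon^{2a}\sum_jt_j\min\big(s_j^{1-a},s_j^{a'-a}\big)^2\le C\varepsilon^{2a}.$$
Thus $d_\varepsilon(\Sigma)\le C\varepsilon^a$, and (4.1) holds.

**5. The improved accuracy.** Choose $j$ with $\varepsilon_j\le\varepsilon<2\varepsilon_j$. Take the uniform priors on $\varepsilon_jK_0^j$ and $\varepsilon_jK_1^j$, with all other blocks zero. Lemma 3(b) remains valid under larger noise. Proposition 2 gives $\psi_\varepsilon\ge c\varepsilon_j^\nu\ge c'\varepsilon^\nu$, and part I gives the matching upper bound. ∎

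### 5.3. Proof of Lemma 1

All constants in this subsection are absolute. For a bounded random vector $v$, let $\tilde v$ be an independent copy and put
$$[v]=\inf\big\{s>0:\ \mathbf E\cosh(\langle v,\tilde v\rangle/s^2)\le2\big\}.$$
We first state four further lemmas. Their proofs are in Sections 5.6–5.9.

**Lemma 4.** *(a) For an orthogonal projection $P$ and even $j$, $\ \mathbf E\langle Pv,P\tilde v\rangle^j\le j!\,[v]^{2j}$.*

*(b) For any joint law, $[v_1+v_2]\le[v_1]+[v_2]$. For any event $E$, $[v1_E]\le[v]$.*

*(c) If $v$ is symmetric, then $4\,\mathrm{TV}(v+sZ,sZ)^2\le\mathbf E\cosh(\langle v,\tilde v\rangle/s^2)-1$. For $s\ge[v]$ the right side is at most $([v]/s)^4$.*

*(d) If $v=\tau(Z_1-Z_2)$, where $Z_1,Z_2$ are standard Gaussian with any joint law, then $[v1_{\{|v|\le h\}}]^2\le2\tau h$.*

**Lemma 5.** *If $v$ is bounded and $\mathrm{TV}(v+sZ,sZ)\le\delta<1/4$, there is an event $E$ determined by $v$ such that $\mathbf P(E^c)\le4\delta$ and $[v1_E]\le M(\delta)s$.*

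That second moments determine Gaussian detection radii up to constants was shown in arXiv:2612.47594, answering a question of Abdalla, Paouris and Vershynin (2026). Lemma 5 is a version of that result for a given prior. We include a proof for completeness.

In the next two lemmas, $x$ and $x'$ are symmetric and satisfy (5.2), and $1\le r\le\rho\le r^2$. The symbol $I(\cdot\,;\cdot)$ denotes mutual information.

**Lemma 6.** *If $S$ is a sum of $m$ independent copies of $x$, then for every random vector $O$*
$$\mathbf E\,|\mathbf E[S\mid O]|\le r\sqrt m+\eta m+\sqrt{2I(S;O)}.$$

**Lemma 7.** *Let $\Gamma=\mathbf Exx^\top$. There is an orthogonal projection $P$, with complement $P^\perp$, such that $\mathbf E|Px|^2\le Cr^2$ and $\|P^\perp\Gamma P^\perp\|_{HS}\le C$.*

The vector $Px$ plays the role of the marker in Section 3.2. We shorten it by averaging. We then cancel it by subtracting two averages which share a noisy observation of their markers. Conditioning on a Gaussian observation at a controlled information cost is the device of Eldan (2020) and El Alaoui and Montanari (2022). We repeatedly use the Gaussian channel bound $I(U;U+\tau Z)\le\mathbf E|U|^2/(2\tau^2)$.

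Multiplying $x$ and $x'$ by independent random signs preserves (5.2), so we assume that both are symmetric. Put $\delta=10^{-7}$.

**1. A vector whose overlaps have light tails.** Let $Y_1=x+20Z_1$. Let $\hat x$ be a conditionally independent copy of $x$ given $Y_1$, and put $w=x-\hat x$. Define $w'$ from $x'$ in the same way.

Since $I(x;Y_1)\le\rho^2/200$, Lemma 6 with $m=1$ gives $\mathbf E|\mathbf E[x\mid Y_1]|\le\rho/8$. As $|x|\le2\rho$, it follows that $\mathbf E|\mathbf E[x\mid Y_1]|^2\le\rho^2/4$. Hence
$$\mathbf E|w|^2\ge3\rho^2/2,\qquad|w|\le4\rho,\qquad\mathbf Eww^\top\preceq2\Gamma.$$

Next we show that $w$ imitates $w'$. Put $Y_2=x+20Z_2$ and $Y_3=\hat x+20Z_3$. By sufficiency, the law of $(Y_1,Y_2)$ differs from its analogue for $x'$ by at most $\mathrm{TV}(x+\sqrt{200}Z,x'+\sqrt{200}Z)\le\eta$. Write these two laws as $\mu\otimes k$ and $\mu'\otimes k'$, where $k,k'$ are the conditional laws of $Y_2$ given $Y_1$. The laws of the triples $(Y_1,Y_2,Y_3)$ are $\mu\otimes(k\times k)$ and $\mu'\otimes(k'\times k')$. They are within $\eta$ and $2\eta$, respectively, of $\mu'\otimes(k'\times k)$. Passing to $Y_2-Y_3$, we obtain
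$$\mathrm{TV}(w+sZ,w'+sZ)\le3\eta\qquad\text{for }s^2\ge800.$$

The vector $w'$ is the difference of $Y_1'-\hat x'$ and $Y_1'-x'$, each of which has the law of $20Z$. Also $|w'|\le2r$. By Lemma 4(d), $[w']^2\le80r$. With $s^2=800r/\delta$, Lemma 4(c) now gives
$$\mathrm{TV}(w+sZ,sZ)\le3\eta+\delta/20\le\delta.$$

Let $E$ be the event given by Lemma 5, and put $u=\xi w1_E$ with an independent random sign $\xi$. Then $u$ is symmetric and
$$u\in2K,\qquad|u|\le4\rho,\qquad\mathbf E|u|^2\ge\rho^2,\qquad\mathbf Euu^\top\preceq2\Gamma,\qquad[u]^2\le Cr.\tag{5.6}$$
Take $m$ independent copies of the whole construction and put $S=u_1+\dots+u_m$.

**2. The part $P^\perp S$ is undetectable.** Let $P$ be the projection of Lemma 7, and let $R=\langle P^\perp u,P^\perp\tilde u\rangle$. Then
$$\mathbf ER^2=\|P^\perp(\mathbf Euu^\top)P^\perp\|_{HS}^2\le C.$$
For even $j\ge4$, Lemma 4(a) and (5.6) give
$$\mathbf ER^j\le(\mathbf ER^2\ \mathbf ER^{2j-2})^{1/2}\le j!\,(Cr)^{j-1}.$$
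Let $s=Am\sigma$ with a large constant $A$. By (5.1), $s^2\ge A^2r$, so we can sum the series:
$$\mathbf E\cosh(R/s^2)-1\le C\Big(\frac1{s^4}+\frac{r^3}{s^8}\Big)\le\frac C{A^4m^2}.$$
The last step uses $\sigma^2\ge1/m$ and $\sigma^8\ge r^3/m^6$.

For large $A$, Lemma 4(c) gives $\mathrm{TV}(P^\perp u+sZ,sZ)\le\delta/m$. Removing the summands one at a time gives $\mathrm{TV}(P^\perp S+sZ,sZ)\le\delta$. By Lemma 5 there is a Borel set $H$ with
$$\mathbf P(S\notin H)\le4\delta,\qquad[P^\perp S\,1_{\{S\in H\}}]\le Cm\sigma.\tag{5.7}$$

**3. Cancelling the part $PS$.** Let $O=PS+\tau Z_0$, where $\tau=Br/\rho$ and $B$ is a large constant fixed in step 4. Let $\hat S$ be a conditionally independent copy of $S$ given $O$, and put $D=S-\hat S$. Then $D\in4mK$.

We have $\mathbf E|PS|^2\le Cmr^2$. Hence the event $E_0=\{|PD|\le Cr\sqrt m\}$ has probability at least $1-\delta$ for a suitable $C$. Also $PD=(O-P\hat S)-(O-PS)$ is a difference of two vectors with the law of $\tau Z$. Lemma 4(d) and (5.1) give
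$$[PD\,1_{E_0}]^2\le CB\,r^2\sqrt m/\rho\le CB\,m^2\sigma^2.$$
The vector $\hat S$ has the law of $S$, so (5.7) holds for it too. Put $E_1=E_0\cap\{S\in H,\ \hat S\in H\}$. Applying Lemma 4(b) to $D=PD+P^\perp S-P^\perp\hat S$, we obtain
$$\mathbf P(E_1)\ge1-9\delta,\qquad[D1_{E_1}]\le C\sqrt B\,m\sigma.\tag{5.8}$$

**4. The vector $D$ is long.** By (5.6) and symmetry, $\mathbf E|S|^2\ge m\rho^2$ and $\mathbf E|S|^4\le3m^2(4\rho)^4$. Hölder's inequality gives $\mathbf E|S|\ge\rho\sqrt m/28$. Now write
$$S=\sum_i\xi_ix_i-\sum_i\xi_i\hat x_i-\sum_i\xi_iw_i1_{E_i^c}.$$
The last sum has $L_2$-norm at most $8\rho\sqrt{\delta m}$. Each of the first two is a sum of $m$ independent copies of $x$. By data processing, its mutual information with $O$ is at most
$$I(PS;O)\le Cm\rho^2/B^2.$$
Using Lemma 6, $r\le\eta\rho$ and $m\le\rho^2$, we get
$$\mathbf E|\mathbf E[S\mid O]|\le\big(4\eta+C/B+8\sqrt\delta\big)\rho\sqrt m\le\rho\sqrt m/56$$
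once $B$ is large enough.

By Jensen's inequality, $\mathbf E|D|\ge\mathbf E|S-\mathbf E[S\mid O]|\ge\rho\sqrt m/56$. Also $\mathbf E|D|^2\le2\mathbf E|S|^2\le32m\rho^2$. The Paley–Zygmund inequality gives
$$\mathbf P\big(|D|\ge\rho\sqrt m/112\big)\ge2\cdot10^{-6}.$$
Let $E_2$ be the intersection of this event with $E_1$. Then $\mathbf P(E_2)\ge10^{-6}$.

**5. Conclusion.** Let $D^*$ have the conditional law of $D$ given $E_2$, multiplied by an independent random sign. For every $s>0$,
$$\mathbf E\cosh\frac{\langle D^*,\tilde D^*\rangle}{s^2}-1\le10^{12}\Big(\mathbf E\cosh\frac{\langle D1_{E_1},\tilde D1_{\tilde E_1}\rangle}{s^2}-1\Big).$$
We have
$$\cosh(\lambda t)-1\le\lambda^2(\cosh t-1),\qquad0\le\lambda\le1.\tag{5.9}$$
Together with (5.8), this gives $[D^*]\le C_1m\sigma$, where we may take $C_1\ge4$. The vector $v=D^*/(C_1m)$ lies in $K$ and has length at least $\rho/(112C_1\sqrt m)$. Since $[v]\le\sigma$, Lemma 4(c) gives $\mathrm{TV}(v+\sigma Z,\sigma Z)\le1/2$. ∎

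### 5.4. Proof of Lemma 2

By compactness, there is an orthogonal projection $\Pi$ of finite rank with $\|f-\Pi f\|\le\min(1,\sigma)/10$ on $\Sigma$. Put $K=\Pi\Sigma$.

At noise level $\sigma$, replacing $f$ by $\Pi f$ changes the law of the observation by at most $1/10$ in total variation. Hence $0$ can be tested against $\{\theta\in K:|\theta|\ge c_0\rho/\sqrt m\}$ with sum of errors at most $1/3+1/10<1/2$. By Lemma 1, no pair $x\in K$, $x'$ satisfies (5.2).

For $\lambda\ge1$ put $K_\lambda=\{\theta\in K:\lambda\rho\le|\theta|\le2\lambda\rho\}$. For all random vectors $x\in K_\lambda$ and $x'$ with $|x'|\le\lambda r$,
$$W(x+Z,x'+Z)\ge W(x+\lambda Z,x'+\lambda Z)=\lambda W(x/\lambda+Z,x'/\lambda+Z)>\lambda\eta.$$
Apply Kantorovich duality and the minimax theorem. The priors range over weakly compact convex sets, and the $1$-Lipschitz functions vanishing at $0$ form a convex set, compact for locally uniform convergence. We obtain a $1$-Lipschitz function $T_\lambda$ with
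$$\inf_{\theta\in K_\lambda}\mathbf ET_\lambda(\theta+Z)-\sup_{|\theta|\le\lambda r}\mathbf ET_\lambda(\theta+Z)\ge\lambda\eta.$$
Compare $T_\lambda(\Pi X)$ with the midpoint of this gap. By Gaussian concentration, both errors of this test are at most $e^{-\lambda^2\eta^2/8}$. If $K_\lambda$ is empty, the test always accepts.

Choose $k_0\ge0$ with $2^{k_0}\ge L$ and $\sum_{k\ge k_0}e^{-4^k\eta^2/8}\le\alpha/2$. Let $\mathcal A$ be the event that all tests with $\lambda=2^k$, $k\ge k_0$, accept. The first condition in (2.1) holds. For $f\in\Sigma$, either $|\Pi f|\le2^{k_0}\rho$, or $\Pi f\in K_{2^k}$ for some $k\ge k_0$. In the latter case
$$|\Pi f|^q\,\mathbf P_f(\mathcal A)\le(2^{k+1}\rho)^qe^{-4^k\eta^2/8}\le(C\rho)^q.$$
Since $\|f\|\le|\Pi f|+1$, the second condition follows. ∎

### 5.5. Proof of Lemma 3

Add one more block, with $k_{J+1}=\lceil B\rho^4\rceil$ and $r_{J+1}=\rho$, where $B=B(\alpha)\ge1$ is large. Put
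$$N_0=\lceil e^{2r^2}\rceil,\qquad N_1=\lceil e^{3\rho^2}\rceil,\qquad N=N_0+N_1.$$
For $l\le J+1$, let $G_l$ be independent $k_l\times N$ matrices with independent $\mathcal N(0,1/k_l)$ entries. With $e_i$ the basis vectors of $\mathbf R^N$, define
$$g_i=\big(r_1G_1e_i,\ \dots,\ r_JG_Je_i,\ \rho\,1_{\{i>N_0\}}G_{J+1}e_i\big).$$
Let $K=\mathrm{conv}\{\pm g_i\}$, $K_0=\{g_i:i\le N_0\}$ and $K_1=\{g_i:i>N_0\}$. Let $\Pi_l$ project onto the first $l$ blocks.

The matrix deviation inequality (Vershynin 2018, Theorem 9.1.1) states that, for every bounded $T\subset\mathbf R^N$,
$$\mathbf E\sup_{\omega\in T}\big||G_l\omega|-|\omega|\big|\le Ck_l^{-1/2}\,\mathbf E\sup_{\omega\in T}|\langle Z,\omega\rangle|.$$
Take for $T$ the unit ball of $\ell_1^N$. The last expectation is then at most $C\rho$. The supremum on the left is a $k_l^{-1/2}$-Lipschitz function of the standardized entries. So, with probability at least $1-(J+1)e^{-\rho^2/2}$,
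$$\big||G_l\omega|-|\omega|\big|\le C\rho/\sqrt{k_l}\qquad\text{for all }\omega\in T,\ l\le J+1.\tag{5.10}$$
Since $J\le1+2\log_2\rho$, this probability exceeds $1/2$ when $r_0$ is large.

On the event (5.10) we have $|G_le_i|\le C$ and $|G_{J+1}e_i|\ge1/2$. This proves (a), because the last block vanishes on $K_0$.

For $\theta=\sum\omega_ig_i$ with $\omega\in T$, (5.10) gives
$$|\omega|\le\frac{|\Pi_l\theta|}{r_l}+\frac{C\rho}{\sqrt{k_l}},\qquad|\theta-\Pi_l\theta|\le\sqrt2\,\rho\Big(|\omega|+\frac{C\rho}{\sqrt{k_l}}\Big).$$
For the last block we applied (5.10) to $\omega$ with its first $N_0$ coordinates set to zero. This proves (c).

For (b), note that the points of $K_i$ are independent $\mathcal N(0,\Lambda_i)$ vectors, with $\mathrm{tr}\,\Lambda_0\le r^2$ and $\mathrm{tr}\,\Lambda_1\le2\rho^2$. Let $M_i$ be the law of $x_i+Z$ for given matrices. Its density is an average of $N_i$ independent random densities, whose mean is the density of $\mathcal N(0,I+\Lambda_i)$. A Gaussian integration gives
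$$\mathbf E\,\chi^2\big(M_i\,\|\,\mathcal N(0,I+\Lambda_i)\big)=\frac{\det(I+\Lambda_i)-1}{N_i}\le\frac{e^{\mathrm{tr}\,\Lambda_i}}{N_i}\le e^{-r^2}.$$
The two Gaussian laws differ only in the last block, and
$$\mathrm{KL}\big(\mathcal N(0,I+\Lambda_1)\,\|\,\mathcal N(0,I+\Lambda_0)\big)\le\frac{\rho^4}{4k_{J+1}}\le\frac1{4B}.$$
By Pinsker's and Markov's inequalities, (b) holds with probability above $1/2$ when $B$ and $r_0$ are large. Some realization therefore satisfies (a), (b) and (c). ∎

### 5.6. Proof of Lemma 4

We use the identity $\mathbf E\langle v_1,\tilde v_2\rangle^j=\langle\mathbf Ev_1^{\otimes j},\mathbf Ev_2^{\otimes j}\rangle$.

(a) The operator $P^{\otimes j}$ is a contraction. Each nonconstant term in the series for $\mathbf E\cosh(\langle v,\tilde v\rangle/[v]^2)$ is at most $1$.

(b) Let $s_i>[v_i]$ and $s=s_1+s_2$. The identity and the Cauchy–Schwarz inequality give $\mathbf E\cosh\langle v_i/s_i,\tilde v_k/s_k\rangle\le2$ for $i,k\in\{1,2\}$. The variable $\langle v_1+v_2,\tilde v_1+\tilde v_2\rangle/s^2$ is a convex combination of these four inner products, and $\cosh$ is convex. The claim about $E$ follows from $\cosh\ge1$.

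(c) The right side is the $\chi^2$-divergence between the two laws. The second claim follows from (5.9).

(d) By Cauchy–Schwarz, $\mathbf E\cosh\langle v,\theta\rangle\le e^{2\tau^2|\theta|^2}$. Apply this conditionally with $\theta=\tilde v1_{\{|\tilde v|\le h\}}/(2\tau h)$, and note that $e^{1/2}<2$. ∎

### 5.7. Proof of Lemma 5

Take $s=1$. Let $\mu$ be the law of $v$, and put $k(\theta,\theta')=\cosh(\langle\theta,\theta'\rangle/16)$. For a large $\Lambda=\Lambda(\delta)$, minimize
$$\iint k(\theta,\theta')g(\theta)g(\theta')\,d\mu\,d\mu-2\Lambda\int g\,d\mu$$
over $0\le g\le1$. The functional is convex and continuous on a weakly compact subset of $L_2(\mu)$, so a minimizer $g$ exists. Put $G(\theta)=\int k(\theta,\cdot)g\,d\mu$. The first-order conditions say that, almost everywhere, $G\le\Lambda$ on $\{g>0\}$ and $G\ge\Lambda$ on $\{g<1\}$.

Define
$$U(y)=\int\cosh(\langle\theta,y\rangle/4)\,e^{-|\theta|^2/32}g(\theta)\,d\mu(\theta).$$
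This function is log-convex, and
$$\mathbf EU(Z)\le1,\qquad\mathbf EU(Z)^2=\int Gg\,d\mu\le\Lambda,\qquad\mathbf EU(\theta/4+Z)=G(\theta).$$

Let $\Phi$ be the standard normal distribution function. The inequality of Ehrhard (1983) states that $A\mapsto\Phi^{-1}(\mathbf P(Z\in A))$ is concave under Minkowski combinations of convex sets.

Suppose that $\mathbf P(U(\theta+Z)\le1/\delta)\ge1/2$. For $t\ge\sqrt{2\Lambda}$, apply this inequality to the sets $\{U\le1/\delta\}-\theta$ and $\{U\le t\}$, with weights $1/4$ and $3/4$. By log-convexity of $U$,
$$\mathbf P\big(U(\theta/4+Z)>\delta^{-1/4}t^{3/4}\big)\le1-\Phi\Big(\tfrac34\Phi^{-1}(1-\Lambda/t^2)\Big)\le C\sqrt\Lambda/t.$$
Here we used $1-\Phi(3z/4)\le C(1-\Phi(z))^{1/2}$ for $z\ge0$. Integrating the tail gives $G(\theta)\le C\delta^{-1/4}\Lambda^{3/8}$, which is less than $\Lambda$ for large $\Lambda$.

Consequently $\mathbf P(U(\theta+Z)>1/\delta)>1/2$ for almost all $\theta$ with $g(\theta)<1$. Therefore
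$$\tfrac12\,\mu\{g<1\}\le\mathbf P(U(v+Z)>1/\delta)\le\mathbf P(U(Z)>1/\delta)+\delta\le2\delta.$$
Take $E=\{g(v)=1\}$. Then $\mathbf E\cosh(\langle v1_E,\tilde v1_{\tilde E}\rangle/16)\le1+\Lambda$, and (5.9) gives $[v1_E]\le4\Lambda^{1/4}$. ∎

### 5.8. Proof of Lemma 6

Let $S'$ be a sum of $m$ independent copies of $x'$. Replacing the summands one at a time gives $W(S+Z,S'+Z)\le\eta m$.

Take $Z$ independent of $(S,O)$. Using an optimal coupling, construct $(S',Z')$ from $S+Z$ and additional independent randomness, so that $Z'$ is standard Gaussian and
$$S+Z=S'+Z'+e,\qquad\mathbf E|e|\le\eta m.$$
Then $\mathbf E[Z\mid O]=0$, $\mathbf E|S'|\le r\sqrt m$ and $I(Z';O)\le I(S;O)$. A law with mean $b$ has Kullback–Leibler divergence at least $|b|^2/2$ from the standard Gaussian law. Thus $\mathbf E|\mathbf E[Z'\mid O]|^2\le2I(S;O)$. It remains to take conditional expectations in the displayed identity. ∎

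### 5.9. Proof of Lemma 7

Let $\lambda_i$ be the eigenvalues of $\Gamma$. Let $Q$ have the same eigenvectors and the eigenvalues $\min(1,r^2\lambda_i)$. Put
$$T=\mathrm{tr}(Q\Gamma)=\sum_i\min(\lambda_i,r^2\lambda_i^2),\qquad h=\|Q\|_{HS}\le r\sqrt T.$$
Couple $Y=x+Z$ and $Y'=x'+Z'$ so that $\mathbf E|Y-Y'|\le1$. For $F(y)=\langle Qy,y\rangle-\mathrm{tr}\,Q$ we have $\mathbf EF(Y)=T$ and $\mathbf EF(Y')\le r^2$. Both $F(Y)$ and $F(Y')$ have $L_2$-norm at most $C(\rho^2+h)$.

By Gaussian concentration, $|QZ|$ and $|QZ'|$ are at most $h+\rho$ outside an event of probability $2e^{-\rho^2/2}$. Outside that event,
$$F(Y)-F(Y')=\langle Q(Y+Y'),Y-Y'\rangle\le(2h+5\rho)|Y-Y'|.$$
Using Cauchy–Schwarz on the exceptional event, we obtain
$$T-r^2\le2h+5\rho+C(\rho^2+h)e^{-\rho^2/4}\le C(h+\rho)\le C(r\sqrt T+r^2).$$
Hence $T\le Cr^2$. Let $P$ project onto the eigenvectors with $\lambda_i>r^{-2}$. Then
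$$\mathbf E|Px|^2+r^2\|P^\perp\Gamma P^\perp\|_{HS}^2=T\le Cr^2.$$
∎

## 6. Appendix. Proofs of Propositions 1 and 2

### 6.1. Proof of Proposition 1

Adding to $X$ and subtracting from it an independent copy of the noise gives two independent observations $X_1,X_2$ of level $\sqrt2\,\varepsilon$. From $X_1$ construct an estimator $f^*$ with $\mathbf E_f\|f^*-f\|^q\le(2r)^q$ on $\Sigma_0$. Projection onto $\Sigma$ does not increase the loss, so we may assume $f^*\in\Sigma$.

Given $X_1$, the process $(X_2-f^*)/2$ is an observation of $\theta=(f-f^*)/2\in\Sigma$ with noise level below $\varepsilon$. Add noise to bring the level to $\varepsilon$, and evaluate $\mathcal A$ on the result.

On $\Sigma_0$, Markov's inequality gives $\mathbf P_f(\|\theta\|>Lr)\le\alpha/2$, so $\mathbf P_f(\mathcal A)\ge1-\alpha$. On $\Sigma$, the second condition in (2.1), applied conditionally on $X_1$, gives $\mathbf E_f\|f^*-f\|^q1_{\mathcal A}\le(2\rho)^q$. ∎

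### 6.2. Proof of Proposition 2

Let $(f^*,\mathcal A)$ be as in Definition 1, and let $\psi$ be the value of the supremum there. Consider the event
$$\mathcal A\cap\{\mathrm{dist}(f^*,\mathrm{supp}\,\pi_0)<\rho/2\}.$$
Its probability is at least $1-\alpha-(2\psi/\rho)^q$ under $\pi_0$, and at most $(2\psi/\rho)^q$ under $\pi_1$. Hence $2(2\psi/\rho)^q\ge(1-\alpha)/2$, which is the first claim.

For the second claim, consider the event that the confidence set meets $\mathrm{supp}\,\pi_0$ and has diameter less than $\rho$. Its probability would be at least $1-\alpha-\gamma$ under $\pi_0$ and at most $\gamma$ under $\pi_1$. The difference exceeds $(1-\alpha)/2$, a contradiction. ∎
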